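# A Convex Quartic Relation with No Small Approximation in Volume by Projected Polytopes, and Applications

Claude

*Autonomous unpublished manuscript*

We ask whether a convex relation given by polynomial constraints of fixed degree can be approximated in volume by a small union of projections of polyhedra. This is known to be possible for ellipsoids. We prove that it is impossible for the smooth convex body of $n\times n$ matrices defined by the single quartic constraint $\mathrm{tr}((X^TX)^2)\le n$, in dimension $d=n^2$. If $Q$ is the projection of a polyhedron with $N$ constraints, the volume shared by $Q$ and this body is at most a fraction $C\exp(-cd/(1+\ln N)^{300})$ of the larger of their volumes. No inclusion between the two sets is assumed.

Hence a union of projections of polynomial size needs $\exp(d/\mathrm{polylog}\,d)$ members to reach relative error $1/2$, while $\exp(O(d\log d))$ grid cells suffice. The lower bounds also hold for the operator norm ball and for the density and correlation matrices of order $2n$. They persist if semidefinite constraints of polylogarithmic order are allowed.

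Key Words: constraint databases, approximation, reconstruction, volume, polynomial constraints, extension complexity

## 1. INTRODUCTION

Constraint databases [10] describe geometric sets by formulas. Gross-Amblard and de Rougemont [9] proposed sampling as a way around the cost of symbolic evaluation in high dimension. They considered three tasks: generating a random point of a relation, estimating its volume, and *reconstructing* it. The last task asks for a linear formula whose solution set differs from the relation by a small fraction of its volume. For a well-bounded convex relation with polynomial constraints, the first two tasks take polynomial time [5]. They left the third open, and suspected that a smooth convex body of fixed degree is always approximated by a polytope with polynomially many vertices.

Taken literally, this fails for the Euclidean ball [6]. But the query language has existential quantifiers, and with them the ball is no obstacle. By a construction of Ben-Tal and Nemirovski [1], a projection of a polyhedron with $O(d\log(d/\varepsilon))$ constraints approximates any ellipsoid with relative error $\varepsilon$ in volume. The real question is therefore whether projections, and unions of projections, can replace convex polynomial constraints of any fixed degree.

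We show that they cannot, even if the required accuracy is extremely low. Let $K_4$ be the set of real $n\times n$ matrices with $\mathrm{tr}((X^TX)^2)\le n$, and let $d=n^2$. Call the *overlap* of two sets the volume of their intersection divided by the larger of their volumes. We prove the following.

1. If $Q$ is the projection of a set defined by $N$ semidefinite constraints of order at most $r$, its overlap with $K_4$ is at most $C\exp(-cd/(r+\ln N)^{300})$. Linear constraints are the case $r=1$. The coefficients and the number of quantified variables are unrestricted.
2. A union of projections of polyhedra of polynomial size that approximates $K_4$ with relative error $1/2$ has $\exp(d/\mathrm{polylog}\,d)$ members. This is optimal up to the polylogarithmic factor in the exponent.
3. The same lower bounds hold for the operator norm ball, and for the density matrices and the correlation matrices of order $2n$.

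The difficulty is that closeness in volume gives neither of the inclusions on which lower bounds for projections usually rest. The set $Q$ may miss almost all of the body, and it may have long spikes outside it. We show that a large overlap nevertheless forces the two sets to have nearly the same normals, after Gaussian smoothing, at many points. Concentration of measure spreads this agreement over a whole orbit of the orthogonal group. Inside that orbit we find a smaller problem that no small projection can solve.

**Related work.** For polytopes without quantifiers, lower bounds in volume are known. The Euclidean ball needs exponentially many facets [12], and De, Nadimpalli and Servedio [4] treat the Gaussian measure. By [1], the bounds for the ball do not survive projection.

Lower bounds for projections rest on the factorization theorem of Yannakakis [18] and its conic form [8]. Braun, Fiorini, Pokutta and Steurer [2] applied it to the approximation of spectrahedra, and [11] gives non-explicit bodies that are hard to approximate by projections.

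The closest results are those of Fawzi [7], extended to small semidefinite constraints by Song and Parrilo [16]. Fawzi shows that a polytope sandwiched between the $n\times n$ density matrices and a fixed homothetic copy needs $\exp(c\sqrt n)$ constraints. He also shows that a polytope containing them, with at most twice their Gaussian width, needs $\exp(cn^{1/3})$. These exponents are better than ours, but both statements assume an inclusion, and neither concerns volume or fixed degree. Our Lemma 3.4 is a variant of the hypercontractive argument of these two papers. The new part is the passage from volume to a form in which that argument applies. We know of no earlier superpolynomial lower bound for approximating an explicit convex body in volume by projections.

**Organization.** Section 2 defines lifts and overlap and states the tools we use. Section 3 proves the main theorem. Section 4 applies it to formulas in DNF, to reconstruction and to semidefinite constraints.

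## 2. NOTATIONS AND DEFINITIONS

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Constraints and lifts.** We write $A\succeq0$ when $A$ is a positive semidefinite symmetric matrix.

DEFINITION 2.1. A set $Q\subseteq\mathbb R^d$ has an *$(N,r)$-lift*, with $N,r\ge1$, if
$$Q=\{z:\exists\xi\ \ A_1(z,\xi)\succeq0\wedge\dots\wedge A_N(z,\xi)\succeq0\},$$
where $\xi$ is a finite tuple of real variables and each $A_j$ is an affine map into the symmetric matrices of some order at most $r$.

Such a set is convex. The case $r=1$ is an existentially quantified conjunction of linear constraints. An equation counts as two inequalities. Strict inequalities add nothing, since relaxing them changes a nonempty $Q$ by a null set. A convex quadratic constraint in $m$ variables can be expressed with $O(m)$ constraints of order 2 [1].

**Approximation in volume.** We say that $S$ approximates $K$ with *relative error* $\varepsilon$ if $\mathrm{vol}(S\Delta K)\le\varepsilon\,\mathrm{vol}(K)$. Our bounds concern a much weaker requirement.

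DEFINITION 2.2. The *overlap* of a measurable set $S$ and a convex body $K$ is
$$\omega(S,K)=\frac{\mathrm{vol}(S\cap K)}{\max\{\mathrm{vol}(S),\mathrm{vol}(K)\}}.$$

It is zero if $S$ has zero or infinite volume. Otherwise $1-\omega$ is the total variation distance between the two uniform distributions. Relative error $1/2$ implies $\omega\ge1/3$.

**Matrices.** From now on $d=n^2$, and $\mathbb R^d$ is the space of real $n\times n$ matrices with the inner product $\langle X,Y\rangle=n\,\mathrm{tr}(X^TY)$ and its norm $|X|$. We write $\mathrm{avg}$ for the average over $i=1,\dots,n$. If $\sigma_1,\dots,\sigma_n$ are the singular values of $X$, then $|X|^2=d\,\mathrm{avg}\,\sigma_i^2$. The usual Frobenius product and norm are denoted $X\cdot Y$ and $\|X\|_F$. Put
$$K_4=\{X:\mathrm{avg}\,\sigma_i^4\le1\}=\{X:\mathrm{tr}((X^TX)^2)\le n\},\qquad K_\infty=\{X:\max_i\sigma_i\le1\}.$$

Both are unit balls of norms, and $K_\infty\subseteq K_4\subseteq\{|X|\le n\}$. The boundary of $K_4$ is smooth, since the gradient of its defining polynomial vanishes only at $0$. Both bodies are invariant under $X\mapsto UXV^T$ for orthogonal $U,V$. We call $UQV^T$ a *copy* of $Q$. A copy has the same overlap with these bodies, and a lift with the same parameters.

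**Probabilistic tools.** Let $g$ be a standard Gaussian vector of $\mathbb R^d$, that is, a matrix with independent $N(0,1/n)$ entries. Then $g\in3K_\infty$ with probability at least $1-2e^{-n/2}$ [17]. We use Prékopa's theorem that a convolution of log-concave functions is log-concave [15], and the following two results.

THEOREM. (Concentration, [13, Theorem 5.17]) Let $n\ge3$. Let $F$ be 1-Lipschitz for the Frobenius metric on $SO(n)$, or for the $\ell_2$-sum of these metrics on $SO(n)^2$. Under Haar measure, $\Pr[F\ge\mathbb EF+a]\le e^{-cna^2}$ for all $a\ge0$.

THEOREM. (Bonami, see [14, Chapter 9]) If $p$ is a polynomial of degree 2 in independent uniform signs, then $\|p\|_q\le(q-1)\|p\|_2$ for all $q\ge2$.

Here and below, $\|\cdot\|_q$ is the $L^q$ norm of a random variable or vector.

## 3. LIFTS AND APPROXIMATION IN VOLUME

Throughout this section, $K$ is either $K_4$ or $K_\infty$.

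THEOREM 3.1. *If $Q\subseteq\mathbb R^d$ has an $(N,r)$-lift, then*
$$\omega(Q,K)\le C\exp\left(-\frac{c\,d}{(r+\ln N)^{300}}\right).$$

We make no attempt to optimize the exponent 300. Sections 3.1 and 3.2 extract, from a large overlap, many points near $Q$ and many inequalities nearly valid on $Q$. Section 3.3 shows what a small lift imposes on such points and inequalities. Section 3.4 shows that $K$ violates this condition.

### 3.1. Smoothed normals

Fix $\tau>0$. For a bounded convex set $B$ of positive volume, define
$$\gamma_B(x)=\Pr[x+\sqrt\tau g\in B],\qquad p_B=\gamma_B/\mathrm{vol}(B),\qquad s_B=-\nabla\ln\gamma_B .$$
Thus $p_B$ is the density of a uniform point of $B$ plus $\sqrt\tau g$. Let $m$ and $\tau\Sigma$ be the mean and covariance of $x+\sqrt\tau g$ conditioned to lie in $B$. Differentiation gives
$$s_B(x)=(x-m)/\tau,\qquad\nabla s_B(x)=(\mathrm{Id}-\Sigma)/\tau .$$
By Prékopa's theorem, $0\preceq\Sigma\preceq\mathrm{Id}$. Hence $0\preceq\nabla s_B\preceq\mathrm{Id}/\tau$.

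The vector $s_B(x)$ acts as an approximate outer normal of $B$.

LEMMA 3.1. *If $\gamma_B(x)\ge e^{-H}$, then $\tau|s_B(x)|^2\le2H$, and $\langle s_B(x),z-x\rangle\le2\sqrt{Hd}$ for every $z\in B$.*

*Proof.* Let $Z$ be the conditioned Gaussian. Its relative entropy with respect to $x+\sqrt\tau g$ is $-\ln\gamma_B(x)\le H$. Among laws with a given mean and covariance, this relative entropy is smallest for the Gaussian one. So if $\kappa_j\in(0,1]$ are the eigenvalues of $\Sigma$,
$$H\ge\frac{|m-x|^2}{2\tau}+\frac12\sum_j(\kappa_j-1-\ln\kappa_j)\ge\frac\tau2|s_B(x)|^2+\frac14\sum_j(1-\kappa_j)^2 .$$
This gives the first claim. By Cauchy–Schwarz it also gives $d-\mathrm{tr}\,\Sigma\le2\sqrt{Hd}$.

For $z\in B$ and $0\le h<1$, the set $(1-h)B+hz$ lies in $B$. Its Gaussian measure therefore has a nonpositive derivative at $h=0$. Changing variables, this reads $\mathbb E\langle x-Z,z-Z\rangle/\tau\le d$. The left side equals $\langle s_B(x),z-m\rangle+\mathrm{tr}\,\Sigma$. Finally, $\langle s_B(x),m-x\rangle=-\tau|s_B(x)|^2\le0$. ■

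Integration by parts gives $\mathbb E\,\mathrm{div}f=\mathbb E\langle s_B,f\rangle$ under $p_B$, which is Stein's identity. We need a version that holds with high probability, even on an exponentially small part of $B$.

LEMMA 3.2. *Let $P\subseteq B$ be convex with $\mathrm{vol}(P)\ge e^{-\eta d}\mathrm{vol}(B)$, and let $X$ have density $p_P$. Let $f$ be a smooth vector field whose Jacobian is symmetric, with operator norm at most $\Lambda$. If $|h|\le1/(2\Lambda)$, then with probability at least $1-e^{-\eta d}$,*
$$h\big(\mathrm{div}f(X)-\langle s_B(X),f(X)\rangle\big)\le2\eta d+h^2\left(\Lambda^2d+\frac{|f(X)|^2}{2\tau}\right).$$

*Proof.* The map $x\mapsto x+hf(x)$ is a diffeomorphism. Hence the function
$$R(x)=\frac{p_B(x+hf(x))}{p_B(x)}\det(\mathrm{Id}+h\nabla f(x))$$
has mean 1 under $p_B$. Since $p_P\le e^{\eta d}p_B$, Markov's inequality gives $\ln R(X)\le2\eta d$ with the stated probability.

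On the other hand, $\nabla s_B\preceq\mathrm{Id}/\tau$, and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. Therefore
$$\ln R\ge-h\langle s_B,f\rangle-\frac{h^2|f|^2}{2\tau}+h\,\mathrm{div}f-h^2\Lambda^2d.\qquad■$$

### 3.2. From overlap to an orbit

For diagonal matrices $x=\mathrm{diag}(\sigma_i)$ and $y=\mathrm{diag}(\psi_i)$, and for $w>0$, put
$$D(w)=\mathrm{avg}\,\frac{w}{\sigma_i^2+w^2},\qquad\Theta(w)=\mathrm{avg}\,\frac{\sigma_i\psi_i}{\sigma_i^2+w^2}.$$

PROPOSITION 3.1. *Let $\varepsilon>0$ be smaller than a suitable absolute constant, let $\eta=\varepsilon^{20}$, and assume $\eta d\ge5$. Let $W\subset(0,1]$ have at most four elements. Let $Q$ be convex with $\omega(Q,K)\ge e^{-\eta d}$. After replacing $Q$ by a copy, there are $x=\mathrm{diag}(\sigma_i)$ and $y=\mathrm{diag}(\psi_i)$, with nonnegative entries, such that:*

*(a) $x\in(1+3\varepsilon^2)K$, $|y|\le4n/\varepsilon$, and $\langle y,z-x\rangle\le5\varepsilon d$ for all $z\in K$.*

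*(b) $|\mathrm{avg}\,\sigma_i\psi_i-1|\le\varepsilon$, and $|\Theta(w)-D(w)^2|\le\varepsilon/w^2$ for all $w\in W$.*

*(c) Let $\beta=\langle x,y\rangle+7\varepsilon d$ and $Q^\beta=\{Y:\langle Y,z\rangle\le\beta\text{ for all }z\in Q\}$. For Haar-distributed $(U,V)\in SO(n)^2$,*
$$\mathbb E\,\mathrm{dist}(UxV^T,Q)^2\le C\varepsilon^4d,\qquad\mathbb E\,\mathrm{dist}(UyV^T,Q^\beta)^2\le C\varepsilon^2d .$$

Part (a) says that $y$ is almost normal to $K$ at $x$. Part (b) is an approximate form of the loop equations of random matrix theory, and will locate the singular values of $x$. Part (c) says that most rotations of $x$ almost lie in $Q$, and that most rotations of $y$ almost define a valid inequality.

*Proof.* The set $Q$ is bounded, since it is convex with finite positive volume. Put $\tau=\varepsilon^4$ and $P=Q\cap K$. Let $X=Z+\varepsilon^2g$ with $Z$ uniform in $P$. Lemma 3.2 applies with $B=K$ and with $B=Q$. Note that $n\ge\varepsilon^{-10}$. We first list four properties that $X$ is likely to have.

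*Position.* Except with probability $2e^{-n/2}$, we have $g\in3K_\infty$. Then
$$X\in(1+3\varepsilon^2)K,\qquad|X|\le2n,\qquad\mathrm{dist}(X,Q)\le3\varepsilon^2n.\tag{1}$$

*Valid inequalities.* Let $H=5\varepsilon^2d$. The probability that $X\in(1+3\varepsilon^2)K$ and $\gamma_P(X)<e^{-H}$ is at most
$$e^{-H}(1+3\varepsilon^2)^d\,\mathrm{vol}(K)/\mathrm{vol}(P)\le e^{-\varepsilon^2d}.$$
When $\gamma_P(X)\ge e^{-H}$, Lemma 3.1 gives, for both $B=K$ and $B=Q$,
$$|s_B(X)|\le4n/\varepsilon,\qquad\langle s_B(X),z-X\rangle\le5\varepsilon d\quad\text{for all }z\in B.\tag{2}$$

*Agreement of the normals.* Take $f=s_Q-s_K$, $\Lambda=1/\tau$ and $h=\tau\sqrt\eta$. Apply Lemma 3.2 to $K$ with $h$ and to $Q$ with $-h$, and add the two inequalities. The divergences cancel, which leaves
$$h|f(X)|^2\le6\eta d+h\sqrt\eta\,|f(X)|^2 .$$
Hence $|f(X)|^2\le12\varepsilon^6d$. So, except with probability $2e^{-\eta d}$,
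$$|s_Q(X)-s_K(X)|\le\varepsilon n.\tag{3}$$

*Test fields.* Consider the identity field, for which $\Lambda=1$ and the divergence is $d$. Consider also, for $w\in W$, the fields $f_w(X)=X(X^TX+w^2\mathrm{Id})^{-1}$.

The field $f_w$ applies the odd function $\varphi(\sigma)=\sigma/(\sigma^2+w^2)$ to the singular values, and satisfies $f_w(UXV^T)=Uf_w(X)V^T$. Differentiate this identity at a diagonal matrix with distinct positive entries (see also [3]). The Jacobian has an orthogonal basis of eigenvectors, given by the matrix units $E_{ii}$ and by $E_{ij}\pm E_{ji}$ for $i<j$. The eigenvalues are
$$\varphi'(\sigma_i)\qquad\text{and}\qquad\frac{\varphi(\sigma_i)\mp\varphi(\sigma_j)}{\sigma_i\mp\sigma_j}.$$
By equivariance and continuity, the Jacobian is everywhere symmetric, with norm at most $\Lambda=\sup|\varphi'|=1/w^2$. The two eigenvalues of a pair $i<j$ add up to $2w^2/((\sigma_i^2+w^2)(\sigma_j^2+w^2))$. Therefore
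$$\mathrm{div}f_w=d\,D(w)^2-\sum_i\frac{\sigma_i^2}{(\sigma_i^2+w^2)^2},$$
and the last sum is at most $n/w^2$.

Apply Lemma 3.2 to $K$ and to each of these fields, with $h=\pm\sqrt{\eta\tau}/\Lambda$. Under (1) we have $|f(X)|\le2\Lambda n$. So, outside a further event of probability $10e^{-\eta d}$, each test field satisfies
$$|\mathrm{div}f(X)-\langle s_K(X),f(X)\rangle|\le5\Lambda d\sqrt{\eta/\tau}=5\varepsilon^8\Lambda d.\tag{4}$$

*Choice of the orbit.* Properties (1)–(4) hold together with probability at least $1/2$. After multiplying $Q$ by a reflection if necessary, they hold together with $\det X>0$ with probability at least $1/4$. Call a matrix with all these properties *good*.

Since $p_P\le e^{\eta d}p_K$, the good matrices have $p_K$-measure at least $e^{-\eta d}/4\ge e^{-2\eta d}$. The density $p_K$ is invariant under $SO(n)^2$. By Fubini's theorem there is a matrix $x$ such that
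$$\mathcal U=\{(U,V)\in SO(n)^2:UxV^T\text{ is good}\}$$
has Haar measure at least $e^{-2\eta d}$. As $\det x>0$, we may take $x$ diagonal with positive entries.

Put $y=s_K(x)$. By invariance of $K$, we have $s_K(UxV^T)=UyV^T$ for all orthogonal $U,V$. Taking $U=V$ to be diagonal sign matrices shows that $y$ is diagonal. On diagonal matrices, $-\ln\gamma_K$ is convex and even in each entry, so $\psi_i\ge0$. The assertions (a) and (b) are invariant along the orbit. They follow from (1), (2) and (4) at any good point of it.

*Spreading over the orbit.* Let $\delta(U,V)$ be the distance to $\mathcal U$. The concentration theorem applied to $-\delta$ gives $e^{-2\eta d}\le e^{-cn(\mathbb E\delta)^2}$. Thus $\mathbb E\delta\le C\sqrt{\eta n}$.

Write $\|\cdot\|_{S_4}$ for the $\ell_4$ norm of the singular values. We have $\|x\|_{S_4}\le2n^{1/4}$, and $\|U-U'\|_{S_4}^2\le2\|U-U'\|_F$ for orthogonal $U,U'$. Hölder's inequality for Schatten norms gives
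$$|UxV^T-U'xV'^T|^2\le Cn^{3/2}\big(\|U-U'\|_F+\|V-V'\|_F\big).$$
Let $\Delta$ be the distance from $UxV^T$ to the good points of the orbit. It follows that $\mathbb E\Delta^2\le C\sqrt\eta\,d=C\varepsilon^{10}d$.

By (1), $\mathrm{dist}(UxV^T,Q)\le3\varepsilon^2n+\Delta$. This is the first half of (c). Next let $X'$ be a good point of the orbit. By (1)–(3), every $z\in Q$ satisfies
$$\langle s_Q(X'),z\rangle\le\langle s_K(X'),X'\rangle+2\varepsilon d+5\varepsilon d=\beta .$$
So $s_Q(X')\in Q^\beta$. Since $s_K$ is $(1/\tau)$-Lipschitz, (3) gives $\mathrm{dist}(UyV^T,Q^\beta)\le\varepsilon n+\Delta/\varepsilon^4$. This is the second half. ■

### 3.3. The slack of a small lift

The following factorization is standard [8, 18]. We include its short proof.

LEMMA 3.3. *Let $Q\ne\emptyset$ have an $(N,r)$-lift. One can attach positive semidefinite matrices $F_0(z),\dots,F_N(z)$ to each $z\in Q$, and $G_0(\ell),\dots,G_N(\ell)$ to each affine function $\ell$ that is nonnegative on $Q$, all of order at most $r$, so that*
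$$\ell(z)=\sum_{j=0}^N\mathrm{tr}\big(F_j(z)G_j(\ell)\big).$$

*Proof.* Take a point in the relative interior of the set of solutions $(z,\xi)$. A vector in the kernel of $A_j$ at this point is in the kernel of $A_j$ at every solution, and hence on the affine hull of the solutions. Restrict the variables to this affine hull, and restrict each $A_j$ to the orthogonal complement of its kernel at the chosen point.

The new system $A_j'\succeq0$ has the same solutions and is strictly feasible. By strong duality for semidefinite programs, $\ell=G_0+\sum_{j\ge1}\mathrm{tr}(A_j'G_j)$ on the affine hull, with a scalar $G_0\ge0$ and matrices $G_j\succeq0$. Put $F_0=1$ and $F_j(z)=A_j'(z,\xi)$ for a witness $\xi$ of $z$. ■

Let $k\ge3$. Let $O$ be Haar-distributed in the orthogonal group $O(k)$, and let $u,v$ be uniform in $\{\pm1\}^k$, all independent. Put $\Phi=\sqrt k\,O$ and $\Psi=uv^T$. The entries of $\Phi$ are centered and orthonormal in $L^2$, and so are those of $\Psi$. For a function $S(O,u,v)$, define
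$$T(S)=\mathbb E[S\;\Phi\cdot\Psi].$$

For a product of scalar functions, $T(f(O)f'(u,v))=\mathbb E[f\Phi]\cdot\mathbb E[f'\Psi]$. So if $S=\langle a(O),b(u,v)\rangle$, the Bessel and Cauchy–Schwarz inequalities give
$$\max\{|T(S)|,\ |\mathbb ES|,\ \|S\|_2\}\le\|a\|_2\|b\|_2.\tag{5}$$

When $S$ has a small positive factorization, $T(S)$ is essentially controlled by the mean of $S$. The idea of the next lemma is from [7, 16].

LEMMA 3.4. *Let $S=\sum_{j=0}^N\mathrm{tr}(F_j(O)G_j(u,v))$, with measurable positive semidefinite factors of order at most $r$. Suppose $\|S\|_2\le M$. For every $q\ge4$,*
$$|T(S)|\le Crq^{3/2}\left(\mathbb ES+(N+1)\,r\,Me^{-q/4}\right).$$

*Proof.* Let $\|A\|_F=1$. Concentration on each component of $O(k)$ gives $\|\Phi\cdot A\|_q\le C\sqrt q$, and Bonami's theorem gives $\|\Psi\cdot A\|_q\le q$. By Hölder's inequality, followed by interpolation between $L^1$ and $L^2$, scalar functions $f(O)$ and $f'(u,v)$ satisfy
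$$|T(ff')|\le Cq^{3/2}\big(\|f\|_1\|f'\|_1\big)^{1-2/q}\big(\|f\|_2\|f'\|_2\big)^{2/q}.\tag{6}$$

Fix $j$ and drop it from the notation. Restrict to the range of $\mathbb EG$, and apply inverse congruences to $F$ and $G$. This preserves $\mathrm{tr}(FG)$, and lets us assume $\mathbb EG=\mathrm{Id}$. Then $\mathrm{tr}F\le\mathbb E_{u,v}S$, so $\|\mathrm{tr}F\|_2\le M$.

After an orthogonal change of basis, $\mathbb EF=\mathrm{diag}(\alpha_a)$. Rows and columns of $F$ with $\alpha_a=0$ vanish almost surely and can be ignored. For the others, $\alpha_aG_{aa}\le\mathbb E_OS$, so $\|G_{aa}\|_2\le M/\alpha_a$.

Put $\alpha=\sqrt{\alpha_a\alpha_b}$. Since $F_{ab}^2\le F_{aa}F_{bb}$, and likewise for $G$,
$$\|F_{ab}\|_1\le\alpha,\qquad\|F_{ab}\|_2\le M,\qquad\|G_{ab}\|_1\le1,\qquad\|G_{ab}\|_2\le M/\alpha .$$
By (6) and the weighted inequality of arithmetic and geometric means,
$$|T(F_{ab}G_{ab})|\le Cq^{3/2}\alpha^{1-4/q}M^{4/q}\le Cq^{3/2}\big(\alpha+Me^{-q/4}\big).$$
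Now $\sum_{a,b}\sqrt{\alpha_a\alpha_b}\le r\sum_a\alpha_a=r\,\mathbb E\,\mathrm{tr}(FG)$. Sum over $a$, $b$ and $j$. ■

We apply this to two families inside the orbit of Proposition 3.1. The points are obtained by rotating a block $I$ of singular values of $x$. The inequalities are obtained by moving a smaller block $J$ of singular values of $y$ to a random position inside $I$.

PROPOSITION 3.2. *In Proposition 3.1, assume also that $Q$ has an $(N,r)$-lift. Let $k\ge3$, let $t\ge2$ be even, and let $I,J\subseteq\{1,\dots,n\}$ be disjoint, with $|I|=kt$ and $|J|=t$. With $q=4\ln((N+1)r/\varepsilon^2)$,*
$$\sqrt k\,\Big(\min_{i\in I}\sigma_i\Big)\sum_{j\in J}\psi_j\le Crq^{3/2}\Big(\sum_{i\in I\cup J}\sigma_i\psi_i+\varepsilon n\Big).$$

*Proof.* Identify $I$ with $\{1,\dots,k\}\times J$, so that $\mathbb R^I=\mathbb R^k\otimes\mathbb R^J$. Write $x_I,x_J,y_I,y_J$ for the diagonal blocks. Let $x_O$ be $x$ with the block $x_I$ replaced by $(O\otimes\mathrm{Id})x_I$.

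Put $\bar u=u/\sqrt k$. Let $R_u$ be the orthogonal involution that exchanges $\bar u\otimes e_j$ with $e_j$ for each $j\in J$, and fixes the orthogonal complement of these vectors. Put $y_{uv}=R_uyR_v$. All the orthogonal matrices used here have determinant 1, because $t$ is even.

Haar measure is invariant, so the bounds in (c) hold with $x_O$ and $y_{uv}$ in place of $x$ and $y$. Average them over $O,u,v$, fix a suitable pair $(U,V)$, and replace $Q$ by $U^TQV$. We can then choose $z_O\in Q$ and $Y_{uv}\in Q^\beta$ with
$$\|z_O-x_O\|_2\le C\varepsilon^2n,\qquad\|Y_{uv}-y_{uv}\|_2\le C\varepsilon n .$$
We take $z_O$ in a countable dense subset of $Q$, so that all the choices can be made measurable.

Consider the true and the ideal slack,
$$S=\beta-\langle Y_{uv},z_O\rangle,\qquad S_0=\langle x,y\rangle-\langle y_{uv},x_O\rangle .$$
Their difference is
$$S-S_0=7\varepsilon d-\langle Y_{uv}-y_{uv},x_O\rangle-\langle Y_{uv},z_O-x_O\rangle .$$
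We have $|x_O|\le2n$ and $\|Y_{uv}\|_2\le Cn/\varepsilon$. By (5), both $|T(S-S_0)|$ and $|\mathbb E(S-S_0)|$ are at most $C\varepsilon d$, and $\|S\|_2\le Cd/\varepsilon$. Lemma 3.3 factors $S$. Lemma 3.4 and our choice of $q$ then give
$$|T(S_0)|\le Crq^{3/2}(\mathbb ES_0+\varepsilon d).\tag{7}$$

It remains to compute both sides. The matrix $x_O$ is block diagonal, so only the diagonal blocks of $y_{uv}$ matter. Put $\Pi_u=(\mathrm{Id}-\bar u\bar u^T)\otimes\mathrm{Id}$. The blocks of $y_{uv}$ on $I$ and on $J$ are respectively
$$\Pi_uy_I\Pi_v+\bar u\bar v^T\otimes y_J\qquad\text{and}\qquad(\bar u^T\otimes\mathrm{Id})\,y_I\,(\bar v\otimes\mathrm{Id}).$$
Outside $I\cup J$ nothing changes. Consequently
$$\frac{S_0}{n}=\sum_{i\in I\cup J}\sigma_i\psi_i-S_1-S_2-\frac1k\sum_{a,b=1}^kO_{ab}u_av_b\sum_{j\in J}\sigma_{(b,j)}\psi_j .$$
Here $S_1$ comes from $\Pi_uy_I\Pi_v$, and is linear in $O$ and even in $u$. The term $S_2$ comes from the block $J$, and is independent of $O$ and odd in $u$. Both $\mathbb E$ and $T$ therefore vanish on $S_1$ and $S_2$. We obtain
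$$\mathbb ES_0=n\sum_{i\in I\cup J}\sigma_i\psi_i,\qquad|T(S_0)|=\frac n{\sqrt k}\sum_{b=1}^k\sum_{j\in J}\sigma_{(b,j)}\psi_j\ge n\sqrt k\,\Big(\min_{i\in I}\sigma_i\Big)\sum_{j\in J}\psi_j .$$
Substitute in (7) and divide by $n$. ■

### 3.4. Proof of the main theorem

For the Euclidean ball the normal has $\psi_i\approx\sigma_i$, and the inequality of Proposition 3.2 is harmless. For our two bodies, $\psi_i$ is much smaller than $\sigma_i$ when $\sigma_i$ is small. We exploit this by taking for $I$ a block of small singular values.

*Proof of Theorem 3.1.* Put $L=r+\ln N$. For a small absolute constant $c_0$, put
$$\lambda=c_0L^{-5/2},\qquad\varepsilon=\lambda^6,\qquad\eta=\varepsilon^{20}=c_0^{120}L^{-300}.$$
If $\eta d<5$, the bound $\omega\le e^5e^{-\eta d}$ is trivial. Assume that $\eta d\ge5$ and, for a contradiction, that $\omega(Q,K)\ge e^{-\eta d}$. Apply Proposition 3.1 with $W=\{\lambda/100,\lambda,100\lambda,1\}$.

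*Step 1: the normal is flat near zero.* We claim that there are numbers $\rho_i\ge0$ with
$$\mathrm{avg}\,\rho_i\le C\varepsilon^{3/4},\qquad\psi_i\le8\sigma_i^3+\rho_i\quad\text{whenever }\sigma_i\le1/2.\tag{8}$$

Let $K=K_\infty$. Taking $z=\mathrm{Id}$ in (a) gives $\mathrm{avg}\,\psi_i(1-\sigma_i)\le5\varepsilon$. By (b), this implies $\mathrm{avg}\,\psi_i\le2$. Since all $\sigma_i\le1+3\varepsilon^2$, the negative terms of the first average contribute at least $-6\varepsilon^2$. So we can take $\rho_i=\psi_i$ when $\sigma_i\le1/2$, and $\rho_i=0$ otherwise.

Let $K=K_4$. Maximizing over diagonal $z$ in (a), and using (b), gives $(\mathrm{avg}\,\psi_i^{4/3})^{3/4}\le1+6\varepsilon$. Also $\mathrm{avg}\,\sigma_i^4\le1+C\varepsilon$. Hence
$$\mathrm{avg}\left(\tfrac14\sigma_i^4+\tfrac34\psi_i^{4/3}-\sigma_i\psi_i\right)\le C\varepsilon .$$
Each term is nonnegative by Young's inequality, and is at least $\psi_i^{4/3}/4$ when $\psi_i>8\sigma_i^3$. Take $\rho_i=\psi_i$ in that case, and $\rho_i=0$ otherwise. Then $\mathrm{avg}\,\rho_i^{4/3}\le C\varepsilon$, which gives (8).

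*Step 2: many singular values have order $\lambda$.* As $\mathrm{avg}\,\sigma_i^2\le2$, Jensen's inequality gives $D(1)\ge1/3$. By (b), $\Theta(1)\ge1/10$. Since $\Theta(\lambda)\ge\Theta(1)$, (b) then gives $D(\lambda)\ge1/4$.

For an upper bound, split the average at $\sigma_i=1/2$ and use (8). For every $w\in W$,
$$\Theta(w)\le2+\frac{\mathrm{avg}\,\rho_i}{2w}+4\,\mathrm{avg}\,\sigma_i\psi_i\le7,$$
and hence $D(w)\le3$.

The inequality
$$\frac{\lambda}{\sigma^2+\lambda^2}\le\frac1{50}\cdot\frac{w}{\sigma^2+w^2}$$
holds when $\sigma\le w=\lambda/100$, and also when $\sigma\ge w=100\lambda$. So the singular values outside $[\lambda/100,100\lambda]$ contribute at most $6/50<1/8$ to $D(\lambda)$. Every term of $D(\lambda)$ is at most $1/\lambda$. Therefore at least $\lambda n/8$ singular values lie in that interval.

*Step 3: choice of the blocks.* Let $k=\lceil\lambda^{-4}\rceil$, and let $t$ be the largest even integer not exceeding $\lambda n/(8k)$. Since $n\ge\lambda^{-60}$, we have $t\ge2$ and $t\ge c\lambda^5n$. Let $I$ consist of $kt$ indices with $\sigma_i\in[\lambda/100,100\lambda]$. By (8),
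$$\sum_{i\in I}\sigma_i\psi_i+\varepsilon n\le C\lambda^4kt+C\lambda\varepsilon^{3/4}n+\varepsilon n\le Ct.\tag{9}$$

Return to $\Theta(1)\ge1/10$. The indices with $\sigma_i>5$ contribute at most $(1+\varepsilon)/26\le1/25$. By (8), those with $\sigma_i\le100\lambda$ contribute at most $1/100$. The remaining indices contribute at least $1/20$. Since $\sigma/(\sigma^2+1)\le1/2$, their $\psi_i$ add up to at least $n/10$.

These remaining indices all belong to $\{i\notin I:\sigma_i\le5\}$. This set has at least $n-2n/25-kt\ge t$ elements. Let $J$ consist of the $t$ elements of it with the largest $\psi_i$. Then
$$\sum_{j\in J}\psi_j\ge\frac t{10},\qquad\sum_{j\in J}\sigma_j\psi_j\le5\sum_{j\in J}\psi_j.\tag{10}$$

*Step 4: the contradiction.* Insert (9) and (10) in Proposition 3.2, and divide by $\sum_{j\in J}\psi_j$. Since $\sqrt k\,\min_I\sigma_i\ge1/(100\lambda)$, we get
$$\frac1\lambda\le Crq^{3/2}\le CL\Big(L+\ln\frac1\lambda\Big)^{3/2}\le CL^{5/2}\Big(1+\ln\frac1{c_0}\Big)^{3/2}.$$
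The constant $C$ does not depend on $c_0$, and the left side equals $L^{5/2}/c_0$. This is impossible when $c_0$ is small enough. ■

## 4. APPLICATIONS

We treat unions first, then the reconstruction problem, and finally two standard spectrahedra.

### 4.1. Existential formulas in DNF

Existential quantifiers distribute over disjunction. An existentially quantified DNF formula therefore defines a union of sets with lifts, one for each disjunct. Theorem 3.1 is strong enough to survive a sum over the disjuncts.

COROLLARY 4.1. *Let $K$ be $K_4$ or $K_\infty$. If $S$ is the union of $m$ sets, each with an $(N,r)$-lift, then*
$$\omega(S,K)\le Cm\exp\left(-\frac{c\,d}{(r+\ln N)^{300}}\right).$$
*In particular, if $r$ and $\ln N$ are polylogarithmic in $d$, and $S$ approximates $K$ with relative error $1/2$, then $m\ge\exp(d/\mathrm{polylog}\,d)$ for large $d$.*

*Proof.* Each member $Q$ satisfies $\mathrm{vol}(Q\cap K)\le\omega(Q,K)\max\{\mathrm{vol}(S),\mathrm{vol}(K)\}$. Sum over the members and apply Theorem 3.1. ■

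For lifts of polynomial size with $r=1$, the dependence on $d$ is nearly optimal in both the theorem and the corollary.

For the theorem, take the box of matrices with entries in $[-c/\sqrt n,c/\sqrt n]$. At least half of it lies in $K_\infty$, by the standard norm bound for matrices with independent bounded centered entries [17]. The ball $\{|X|\le n\}$ contains $K$, and its volume is at most $C^d$ times that of the box. So the box has overlap at least $e^{-Cd}$ with $K$.

For the corollary, $K$ lies between the balls of radii $\sqrt n$ and $n$. The cells contained in $K$ of a grid of step $1/\mathrm{poly}(d)$ approximate it with relative error $1/2$, and there are $\exp(O(d\log d))$ of them. Projections of polynomial size thus save at most a polylogarithmic factor in the exponent over a plain grid.

### 4.2. Reconstruction of polynomial constraints

The relation $K_4$ is convex, smooth and well-bounded, and it is defined by one constraint of degree 4. By [5], it has a polynomial-time generator and volume estimator, so it is observable in the sense of [9]. Its reconstruction is nevertheless impossible in polynomial time, because the output is too long.

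COROLLARY 4.2. *For $d$ large enough, every existentially quantified DNF formula over linear constraints that approximates $K_4$ with relative error $1/2$ has more than $\exp(d^{1/600})$ atoms. A union of convex hulls with this error needs more than $\exp(d^{1/600})$ points in total.*

*Proof.* Suppose there are at most $\exp(n^{1/300})$ atoms or points. The convex hull of $p$ points has a $(p+2d+2,1)$-lift. In both cases Corollary 4.1 applies with $m\le\exp(n^{1/300})$ and $r+\ln N\le3n^{1/300}$. The overlap is then at most $C\exp(n^{1/300}-cn)$, which is below $1/3$ for large $n$. ■

The corollary uses no complexity assumption. It holds whether the algorithm receives samples, membership queries or the defining polynomial itself.

### 4.3. Semidefinite constraints

Among the symmetric matrices of order $2n$, consider the density matrices and the correlation matrices,
$$\mathcal D=\{Z\succeq0:\mathrm{tr}\,Z=1\},\qquad\mathcal E=\{Z\succeq0:Z_{ii}=1\text{ for all }i\}.$$
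Volumes are measured in the affine hull of each body.

THEOREM 4.1. *Let $\mathcal K$ be $\mathcal D$ or $\mathcal E$. If $S$ is a union of $m$ subsets of the affine hull of $\mathcal K$, each with an $(N,r)$-lift, then*
$$\omega(S,\mathcal K)\le Cm\exp\left(-\frac{c\,n^2}{(r+\ln N)^{300}}\right).$$

*Proof.* We may assume that $S$ has finite volume. Write
$$Z=\begin{pmatrix}A&X\\X^T&B\end{pmatrix},$$
and slice the affine hull by fixing $b=(A,B)$. For almost every $b$ whose slice $\mathcal K_b$ is nonempty, $A$ and $B$ are positive definite. By Schur complements, $\mathcal K_b=A^{1/2}K_\infty B^{1/2}$.

The slice $S_b$ is a union of $m$ sets with $(N,r)$-lifts. Invertible linear maps preserve lifts and overlaps. So if $\omega_0$ is the bound of Corollary 4.1,
$$\mathrm{vol}(S_b\cap\mathcal K_b)\le\omega_0\big(\mathrm{vol}(S_b)+\mathrm{vol}(\mathcal K_b)\big).$$
Integrating over $b$ gives $\omega(S,\mathcal K)\le2\omega_0$. ■

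In particular, a linear or second-order cone relaxation of polynomial size of either body has volume too large by a factor $\exp(n^2/\mathrm{polylog}\,n)$. Also, the uniform distribution on any set of finite positive volume with such a description is at total variation distance at least $1-\exp(-n^2/\mathrm{polylog}\,n)$ from the uniform distribution on the body.

## 5. CONCLUSION

Generation and volume estimation pass from linear constraints to well-bounded convex polynomial constraints. Reconstruction by unions of projected polytopes does not. It is possible for ellipsoids, but for one convex quartic it needs nearly as many pieces of polynomial size, on a logarithmic scale, as a grid has cells. Convex quadratic constraints and small semidefinite constraints do not help.

Some restriction on the order $r$ is necessary, since $K_4$ and $K_\infty$ have exact lifts of polynomial size with $r=2n$. Formulas with freely nested connectives are covered only through the size of their DNF. We do not know what happens in degree 3, nor whether lifts of polynomial size always have overlap $e^{-\Omega(d)}$ with $K_4$.
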